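\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bepsilon}{\boldsymbol{\epsilon}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\cS}{\mathcal{S}}
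\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Sparsity Recovery in Main Effect Factor Models:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Cen, Liu and Lam (2025): in a main effect factor model for matrix time series, the doubly adaptive fused Lasso is consistent and finds every sparse and dense block with probability tending to one. The existing proof checks the Karush--Kuhn--Tucker conditions separately at four kinds of zeros. We replace this analysis by one inequality, which compares the minimizer with the vector obtained by erasing it on the whole sparse block. The only probabilistic input is a sub-Gaussian union bound. No assumption is added, and the proof also gives a finite-sample bound on the probability of failure and a uniform error bound. A brief proof of the accompanying identification theorem is included.
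\end{abstract}

\section{Introduction}\label{sec:intro}

Many economic and financial data sets arrive as a sequence of matrices, such as countries by indicators. Matrix factor models \citep{Wang2019} reduce their dimension while keeping the rows and columns distinct. The main effect factor model (MEFM) of \cite{LamCen2025} further separates additive effects from interactions, writing the $p\times q$ observation at time $t=1,\dots,T$ as
\begin{equation}\label{eq:model}
\X_t=\mu_t\one_p\one_q^\top+\balpha_t^\ast\one_q^\top+\one_p\bbeta_t^{\ast\top}+\bC_t+\E_t,
\qquad \bC_t=\A_r\F_t\A_c^\top .
\end{equation}
Here $\mu_t$ is the grand mean, $\balpha_t^\ast$ and $\bbeta_t^\ast$ are the row and column main effects, $\bC_t$ is the common component and $\E_t$ is noise. The model has since been extended to grouped data \citep{LiuLamCen2026} and used for change point detection \citep{CenCho2026}.

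\paragraph{Related literature and motivation.}
\cite{CLL2025}, hereafter CLL, characterize the constraints that identify the main effects (their Theorem~1). One such constraint puts the smallest effect at zero, which makes it meaningful to ask when the effect of a given unit vanishes. To estimate these times they introduce the doubly adaptive fused Lasso (DAFL), a combination of the adaptive Lasso \citep{Zou2006} and the fused Lasso \citep{Tibshirani2005}. Their theory culminates in their Theorem~5, which we call the main theorem: DAFL is consistent, and it recovers the zeros of all units simultaneously.

The only proof we know of is that of CLL. It lists the subgradients of the fusion penalty case by case, and sorts the zeros into interior points of a run, ends of a run, ends of the sample and isolated zeros. The Karush--Kuhn--Tucker (KKT) conditions are checked for each kind. Consistency is then derived from a further decomposition of the noise and a central limit theorem. Classical fused Lasso theory does not offer a shortcut. For example, \cite{Rinaldo2009} treats piecewise constant signals and uses the soft-thresholding formula of \cite{Friedman2007}, which is for a common Lasso weight. Here the weights vary with time, and the non-zero effects need not be piecewise constant.

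\paragraph{Contributions and organization.}
We show that the arrangement of the zeros plays no role. Write the tuning parameter as $3\tau^2$, and suppose that the initial estimate is at most $\tau$ at the true zeros and exceeds $3\tau$ elsewhere. Each unit of fitted value at a true zero then costs at least $3\tau$ in Lasso penalty. It gains at most $\tau$ in squared error, and at most $\tau$ in fusion penalty from each of its two neighbors. Since $3=1+2$, it is best to erase the fit at all true zeros at once. This is Lemma~\ref{lem:det}, and a union bound shows that its hypothesis holds with high probability. We need no subdifferential, no classification of zeros and no limit theorem.

The ingredients have precedents. Comparing an objective with its value after the null coordinates are set to zero is a standard device in variable selection \citep{FanLi2001,Huang2008}. Perturbing a fit on a set and charging only the boundary edges is familiar in total variation denoising; see \cite{Zhang2026} for a recent instance. CLL already use the fact that the Lasso weight at a zero dominates the fusion weight to a non-zero neighbor. Our bounds for the initial estimator and for the dense blocks are essentially theirs, with explicit constants. What we add is the single comparison that replaces their case analysis.

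Section~\ref{sec:model} describes identification and the estimators. Section~\ref{sec:theory} states the assumptions and the main theorem, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}, and none relies on a result of CLL. Their Theorems~2--4, on rates for the unpenalized estimators, are neither used nor reproved.

\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$ and $a\vee b=\max(a,b)$. The all-ones vector in $\RR^n$ is $\one_n$, and $\M_n=\mathbf{I}_n-n^{-1}\one_n\one_n^\top$. For a vector, $\min\{\cdot\}$ is its smallest entry, $\|\cdot\|$ its Euclidean norm and $\|\cdot\|_\infty$ its maximum norm. For a matrix $\A$, we write $\A_{i\cdot}$ for its $i$-th row and $\|\A\|_1$ for its largest absolute column sum. The entrywise product is $\circ$. A centered random variable $Z$ is $\mathrm{subG}(\sigma^2)$ if $\mathbb{E}e^{sZ}\le e^{s^2\sigma^2/2}$ for all real $s$.

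\section{Model and Estimation}\label{sec:model}

\subsection{Identification}

The definitions in this section are those of CLL. A function $g:\RR^n\to\RR$ is \emph{shift-varying at zero} if $g(\bv)=g(\bv+d\one_n)=0$ forces $d=0$.

\begin{itemize}
\item[(IC1)] (Identification). {\em (i) $\A_r^\top\one_p=\zero$ and $\A_c^\top\one_q=\zero$. (ii) For given functions $g_\alpha$ and $g_\beta$, $g_\alpha(\balpha_t^\ast)=g_\beta(\bbeta_t^\ast)=0$ at every $t$. (iii) Both functions are shift-varying at zero.}
\end{itemize}

We call the parameters identified if they are always determined by the signal $\X_t-\E_t$.

\begin{theorem}[Theorem~1 of CLL]\label{thm:id}
\leavevmode
\begin{itemize}
\item[(i)] Given (IC1)(i)--(ii), condition (IC1)(iii) is necessary and sufficient for $\mu_t$, $\balpha_t^\ast$, $\bbeta_t^\ast$ and $\bC_t$ to be identified.
\item[(ii)] Suppose that $g_\alpha$ and $g_\beta$ satisfy (IC1)(iii), and that each has a zero on every line parallel to the all-ones vector. Then any model $\X_t=\acute{\A}_r\F_t\acute{\A}_c^\top+\E_t$ can be put in the form \eqref{eq:model} with (IC1) satisfied.
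\end{itemize}
\end{theorem}

For sparsity recovery we take $g_\alpha$ and $g_\beta$ to be the minimum, so that
\begin{equation}\label{eq:min}
\min\{\balpha_t^\ast\}=\min\{\bbeta_t^\ast\}=0,\qquad t\in[T].
\end{equation}
The \emph{sparse block} of row $i$ is $\cS_{\alpha,i}=\{t:\alpha_{t,i}^\ast=0\}$, and its \emph{dense block} is $\cB_{\alpha,i}=[T]\setminus\cS_{\alpha,i}$. These sets are non-random and need not be intervals. The non-zero effects may be random. Put
\[
N_\alpha^{\cS}=\sum_{i=1}^p|\cS_{\alpha,i}|,\qquad
N_\alpha^{\cB}=\sum_{i=1}^p|\cB_{\alpha,i}|,\qquad
m_\alpha=\min_{i\in[p]}\min_{t\in\cB_{\alpha,i}}\alpha_{t,i}^\ast .
\]
Here and below, each object defined for $\alpha$ has a counterpart for $\beta$, obtained by transposing $\X_t$ and exchanging $p$ and $q$.

\subsection{Regularized estimation}

The initial estimator is the vector of row means, shifted to have minimum zero:
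\begin{equation}\label{eq:initial}
\wt\balpha_t=q^{-1}\X_t\one_q-\min\{q^{-1}\X_t\one_q\}\,\one_p .
\end{equation}
We denote its largest error by $\Delta_\alpha=\max_{t\in[T]}\|\wt\balpha_t-\balpha_t^\ast\|_\infty$. For $\y\in[0,\infty)^T$ and $\lambda>0$, the DAFL loss is
\begin{equation}\label{eq:loss}
L(\x)=\frac12\sum_{t=1}^T(x_t-y_t)^2
+\lambda\sum_{t=2}^T\frac{|x_t-x_{t-1}|}{y_t\vee y_{t-1}}
+\lambda\sum_{t=1}^T\frac{|x_t|}{y_t},\qquad \x\in\RR^T .
\end{equation}
The three sums are the squared error, the fusion penalty and the Lasso penalty. As usual for adaptive weights, $0/0=0$ and $a/0=\infty$ for $a>0$. Thus $L$ is finite exactly on the subspace where $x_t=0$ whenever $y_t=0$. It is strictly convex and coercive there, so it has a unique minimizer.

The DAFL estimator $(\wh\alpha_{t,i})_{t\in[T]}$ of row $i$ is this minimizer for $y_t=\wt\alpha_{t,i}$ and a tuning parameter $\lambda=\lambda_\alpha$. The estimated sparse block is $\wh\cS_{\alpha,i}=\{t:\wh\alpha_{t,i}\le0\}$. The \emph{final estimator} $\wt\alpha_{t,i}^{\cB}$ equals zero for $t\in\wh\cS_{\alpha,i}$ and $\wt\alpha_{t,i}$ otherwise.

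\section{Assumptions and Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

We keep the labels of CLL, omitting the parts of their noise assumptions that we do not need. The constants $\kappa$ and $\sigma$ do not depend on $p$, $q$ or $T$.

\begin{itemize}
\item[(E1)] (Structure of the noise). {\em $\E_t=\A_{e,r}\F_{e,t}\A_{e,c}^\top+\bSigma_\epsilon\circ\bepsilon_t$, with $\A_{e,r}$, $\A_{e,c}$ and $\bSigma_\epsilon$ non-random. Both dimensions of $\F_{e,t}$, the norms $\|\A_{e,r}\|_1$ and $\|\A_{e,c}\|_1$, and all $|\Sigma_{\epsilon,ij}|$ are at most $\kappa$.}

\item[(E2)] (Serial dependence). {\em $\F_{e,t}=\sum_{w\ge0}a_{e,w}\X_{e,t-w}$ and $\bepsilon_t=\sum_{w\ge0}a_{\epsilon,w}\X_{\epsilon,t-w}$, where $\sum_w a_{e,w}^2=\sum_w a_{\epsilon,w}^2=1$. The innovations, that is, the entries of all the matrices $\X_{e,t}$ and $\X_{\epsilon,t}$, are independent and centered.}

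\item[(E3)] (Tails). {\em Every innovation is $\mathrm{subG}(\sigma^2)$.}

\item[(R2)] (Rates). {\em The following hold, as do their counterparts for $\beta$:}
\[
\frac{\log(pN_\alpha^{\cS})}{q\lambda_\alpha}=o(1),\qquad
\frac{q^{-1}\log(pN_\alpha^{\cB})+\lambda_\alpha}{m_\alpha^2}=o_P(1),\qquad
m_\alpha=O_P(1).
\]
\end{itemize}

CLL impose $m_\alpha=O_P(1)$ in the text directly after their (R2). We use it only for consistency, and not for block recovery. If all dense blocks are empty, we set $m_\alpha=\infty$ and drop the two conditions involving it. The other hypotheses of their Theorem~5, labeled (IC2) and (S1), hold automatically under \eqref{eq:min}.

\subsection{Theoretical results}

Let $K=\sigma^2(\kappa^6+\kappa^2)$. We state the results for rows. By transposition they hold equally for columns.

\begin{theorem}[Theorem~5 of CLL, with explicit bounds]\label{thm:main}
Assume (IC1)(i), \eqref{eq:min} and (E1)--(E3).
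\begin{itemize}
\item[(i)] For all $p$, $q$, $T$ and $\lambda_\alpha>0$, outside an event of probability at most
\begin{equation}\label{eq:fail}
2pT\exp\Big(-\frac{q\lambda_\alpha}{24K}\Big)+\PP\Big(\frac{\lambda_\alpha}{m_\alpha^2}\ge\frac{3}{16}\Big),
\end{equation}
we have
\begin{equation}\label{eq:success}
\wh\cS_{\alpha,i}=\cS_{\alpha,i}\ \text{ for all } i\in[p],\qquad
\max_{t,i}|\wh\alpha_{t,i}-\alpha_{t,i}^\ast|\le\Delta_\alpha+\frac{4\lambda_\alpha}{m_\alpha}.
\end{equation}
\item[(ii)] If (R2) also holds, then as $\min\{p,q,T\}\to\infty$,
\[
\PP\big(\wh\cS_{\alpha,i}=\cS_{\alpha,i}\text{ for all }i\in[p]\big)\to1,\qquad
\max_{t,i}|\wh\alpha_{t,i}-\alpha_{t,i}^\ast|=o_P(1).
\]
\end{itemize}
\end{theorem}

Part (ii) is the main theorem of CLL, with consistency stated uniformly over times and units. Part (i) is the finite-sample statement from which it follows. The properties of the final estimator come from the same argument.

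\begin{corollary}[Corollary~2 of CLL]\label{cor:final}
Under the conditions of Theorem~\ref{thm:main}(ii), the probability that $\{t:\wt\alpha_{t,i}^{\cB}=0\}=\cS_{\alpha,i}$ for all $i\in[p]$ tends to one. If $N_\alpha^{\cB}\ge1$, then also
\[
\max_{i\in[p]}\max_{t\in\cB_{\alpha,i}}|\wt\alpha_{t,i}^{\cB}-\alpha_{t,i}^\ast|
=O_P\big\{q^{-1/2}\log^{1/2}(pN_\alpha^{\cB})\big\}.
\]
\end{corollary}

\begin{remark}\label{rem:window}
The proof shows that, on each realization, the blocks are recovered for every tuning parameter in the interval $[3\Delta_\alpha^2,\,3m_\alpha^2/16)$. Within this interval, the parameter may therefore vary between rows and depend on the data.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

Block recovery by DAFL is a deterministic consequence of a gap in the initial estimates: those at true zeros should be at most $\sqrt{\lambda/3}$, and the others should exceed $\sqrt{3\lambda}$. The time series model serves only to produce this gap. Any other noise model with a bound on $\Delta_\alpha$ can thus be treated in the same way. We have not studied whether the modified $C_p$ rule that CLL use in practice selects a value in the interval of Remark~\ref{rem:window}.

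\appendix

\section{Technical Proofs}\label{sec:proofs}

\subsection{Proof of theorems}

The two theorems are proved independently. Theorem~\ref{thm:main} uses only the two lemmas in Section~\ref{sec:aux}.

\begin{proof}[Proof of Theorem~\ref{thm:id}]
We use the two-way analysis of variance decomposition, as do \cite{LamCen2025} and CLL, arranged to give both parts at once. Let $\Y$ have row means $\mathbf{r}$, column means $\mathbf{c}$ and overall mean $\bar y$. The solutions of
\[
\Y=\mu\one_p\one_q^\top+\balpha\one_q^\top+\one_p\bbeta^\top+\bC,\qquad \bC\one_q=\zero,\quad \bC^\top\one_p=\zero,
\]
are exactly
\[
\balpha=\mathbf{r}-a\one_p,\quad \bbeta=\mathbf{c}-b\one_q,\quad \bC=\M_p\Y\M_q,\quad \mu=a+b-\bar y,\qquad a,b\in\RR .
\]
Indeed, taking row means, taking column means and centering on both sides force the first three formulas. The equation then holds precisely for the stated $\mu$, because $\M_p\Y\M_q=\Y-\mathbf{r}\one_q^\top-\one_p\mathbf{c}^\top+\bar y\one_p\one_q^\top$.

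Condition (IC1)(ii) is now the pair of scalar equations $g_\alpha(\mathbf{r}-a\one_p)=0$ and $g_\beta(\mathbf{c}-b\one_q)=0$. Under (IC1)(iii) each has at most one root, which gives identification. Conversely, if $g_\alpha(\bv)=g_\alpha(\bv+d\one_p)=0$ with $d\ne0$, then $(\mu,\bv,\bbeta,\bC)$ and $(\mu-d,\bv+d\one_p,\bbeta,\bC)$ give the same signal, and likewise for $g_\beta$. For part (ii), take $\Y=\acute{\A}_r\F_t\acute{\A}_c^\top$. Both roots exist by hypothesis, and $\bC=(\M_p\acute{\A}_r)\F_t(\M_q\acute{\A}_c)^\top$ has loadings satisfying (IC1)(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Put $\tau=\sqrt{\lambda_\alpha/3}$ and $\Omega=\{\Delta_\alpha\le\tau,\ m_\alpha>4\tau\}$. By Lemma~\ref{lem:noise} with $\cT=[T]$ and $z=\tau$, the probability of $\Omega^c$ is at most \eqref{eq:fail}. On $\Omega$, for every $i$,
\[
0\le\wt\alpha_{t,i}\le\tau\quad(t\in\cS_{\alpha,i}),\qquad
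\wt\alpha_{t,i}\ge m_\alpha-\tau>\tfrac34m_\alpha>3\tau\quad(t\in\cB_{\alpha,i}).
\]
Lemma~\ref{lem:det} therefore applies to every row. It gives $\wh\alpha_{t,i}=0$ on $\cS_{\alpha,i}$, while $\wh\alpha_{t,i}>0$ and $|\wh\alpha_{t,i}-\wt\alpha_{t,i}|\le4\lambda_\alpha/m_\alpha$ on $\cB_{\alpha,i}$. This proves \eqref{eq:success}.

(ii) By \eqref{eq:min}, some row effect vanishes at each time, so $N_\alpha^{\cS}\ge T$. Hence (R2) gives $\log(pT)=o(q\lambda_\alpha)$ and $\lambda_\alpha/m_\alpha^2=o_P(1)$, and both terms of \eqref{eq:fail} tend to zero. On $\Omega$ the error bound in \eqref{eq:success} is at most $4\tau$, which tends to zero because $\lambda_\alpha=o_P(m_\alpha^2)$ and $m_\alpha=O_P(1)$. (If all dense blocks are empty, the error on $\Omega$ is exactly zero.)
\end{proof}

\subsection{Auxiliary results and proofs}\label{sec:aux}

\begin{proof}[Proof of Corollary~\ref{cor:final}]
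On the event $\Omega$ above, $\wt\alpha_{t,i}^{\cB}$ is zero on $\cS_{\alpha,i}$ and equals $\wt\alpha_{t,i}>0$ on $\cB_{\alpha,i}$. For the rate, apply Lemma~\ref{lem:noise} to $\cT=\bigcup_i\cB_{\alpha,i}$, which has at most $N_\alpha^{\cB}$ elements.
\end{proof}

\begin{lemma}\label{lem:det}
Let $\x$ minimize \eqref{eq:loss} with $\lambda=3\tau^2$, $\tau>0$. Suppose that $[T]=\cS\cup\cB$, where $0\le y_t\le\tau$ on $\cS$ and $y_t>3\tau$ on $\cB$. Then $x_t=0$ on $\cS$, while $x_t>0$ and $|x_t-y_t|\le3\lambda/y_t$ on $\cB$.
\end{lemma}

\begin{proof}
Let $\x'$ equal $\x$ on $\cB$ and zero on $\cS$. In passing from $\x$ to $\x'$, a fusion term can increase only if it joins some $t\in\cS$ to some $s\in\cB$. Its weight is then $\lambda/y_s\le\tau$, so it increases by at most $\tau|x_t|$. Each $t$ has at most two neighbors, and the Lasso term removed at $t\in\cS$ is at least $(\lambda/\tau)|x_t|=3\tau|x_t|$. Therefore
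\[
0\ \ge\ L(\x)-L(\x')\ \ge\ \sum_{t\in\cS}\Big(\tfrac12x_t^2-y_tx_t-2\tau|x_t|+3\tau|x_t|\Big)\ \ge\ \tfrac12\sum_{t\in\cS}x_t^2 ,
\]
and $\x$ vanishes on $\cS$.

Now let $t\in\cB$. The coordinate $x_t$ occurs in at most three penalty terms, each with weight at most $\lambda/y_t$. Adding $h$ to it cannot lower $L$, so
\[
0\le h(x_t-y_t)+\tfrac12h^2+3\lambda|h|/y_t\qquad\text{for all }h\in\RR .
\]
Divide by $|h|$ and let $h\to0$ from either side to get $|x_t-y_t|\le3\lambda/y_t$. Finally, $3\lambda/y_t=9\tau^2/y_t<y_t$, so $x_t>0$.
\end{proof}

\begin{lemma}\label{lem:noise}
Assume (IC1)(i), \eqref{eq:min} and (E1)--(E3). For every non-empty, non-random $\cT\subseteq[T]$ and every $z>0$,
\[
\PP\Big(\max_{t\in\cT}\|\wt\balpha_t-\balpha_t^\ast\|_\infty>z\Big)\le2p|\cT|\exp\Big(-\frac{qz^2}{8K}\Big).
\]
\end{lemma}

\begin{proof}
Let $\be_t=q^{-1}\E_t\one_q$. Since $\bC_t\one_q=\zero$, the vector $q^{-1}\X_t\one_q$ differs from $\balpha_t^\ast+\be_t$ by a multiple of $\one_p$, which cancels in \eqref{eq:initial}. Thus
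\[
\wt\balpha_t-\balpha_t^\ast=\be_t-\min\{\balpha_t^\ast+\be_t\}\one_p .
\]
As $\min\{\balpha_t^\ast\}=0$, the minimum on the right is at most $\|\be_t\|_\infty$ in absolute value. Hence $\|\wt\balpha_t-\balpha_t^\ast\|_\infty\le2\|\be_t\|_\infty$.

By (E1) and (E2), $qe_{t,i}$ is a linear series in the independent innovations, whose squared coefficients sum to
\[
\|(\A_{e,r})_{i\cdot}\|^2\,\|\A_{e,c}^\top\one_q\|^2+\sum_{j=1}^q\Sigma_{\epsilon,ij}^2\ \le\ \kappa^6+q\kappa^2\ \le\ qK/\sigma^2 .
\]
Multiplying the moment generating function bounds in (E3), and using Fatou's lemma for the infinite sum, shows that $e_{t,i}$ is $\mathrm{subG}(K/q)$. Chernoff's bound gives $\PP(|e_{t,i}|>z/2)\le2\exp\{-qz^2/(8K)\}$. Summing over $t\in\cT$ and $i\in[p]$ proves the lemma.
\end{proof}

\end{document}
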